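# LinUCB Needs Width $\sqrt{d\log t}$, Even on a Fixed Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant, the smallest logarithmic confidence width with which LinUCB has sublinear regret on every fixed compact action set in $\mathbb R^d$. The width $\sqrt{a\log t}$ is known to work when $a>d$. Any $a>0$ works on finite action sets, and any $a>2$ works for almost every parameter, so one may hope that $a$ need not grow with $d$. We prove that it must. For every $d\ge5$ and $a\le c_0d$, we construct one action set and one parameter, both independent of the horizon, on which LinUCB has linear expected regret under standard Gaussian noise. In particular, Bayes-UCB can fail to learn a correctly specified linear bandit of constant dimension. The instance has no contexts and no adversary. The algorithm's own choices bias its estimate by order $\sqrt{d\log t}$ standard deviations, and with positive probability they do so forever.

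## 1 Introduction

LinUCB is the standard algorithm for stochastic linear bandits (Auer, 2002; Dani et al., 2008; Li et al., 2010; Abbasi-Yadkori et al., 2011). In round $t$, it chooses $x_t$ from a compact set $\mathcal X\subset\mathbb R^d$ and observes $Y_t=\langle x_t,\theta^*\rangle+\xi_t$. Its rule is

$$x_t\in\arg\max_{x\in\mathcal X}\Big\{\langle x,\hat\theta_t\rangle+\beta_t\|x\|_{V_t^{-1}}\Big\},\qquad V_t=I_d+\sum_{i<t}x_ix_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i<t}x_iY_i. \tag{1}$$

The usual analysis takes $\beta_t\approx\sqrt{d\log t}$, which gives a valid confidence ellipsoid under every adaptive design. For a design fixed in advance, a radius of order $\sqrt d+\sqrt{\log t}$ is enough. Bayes-UCB (Kaufmann et al., 2012) uses the posterior quantile $\beta_t\approx\sqrt{2\log t}$.

The product $d\log t$ is necessary for validity under arbitrary designs. The designs that show this are built from the past noise, however, and LinUCB on a fixed set has much less freedom. Validity is also stronger than low regret. Indeed, Ben Yahmed et al. (2026) ask whether LinUCB needs valid confidence sets, and show that on smooth, strongly convex action sets it does not. To our knowledge, the question has remained open for general action sets:

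> *How large must $\beta_t$ be for LinUCB to have sublinear regret on every fixed compact action set? In particular, is $\beta_t^2=a\log t$ enough for some $a$ that does not depend on the dimension?*

We show that the dimension factor cannot be removed. For every $a\le c_0d$, where $c_0>0$ is universal, there is a fixed instance on which LinUCB with $\beta_t^2\approx a\log t$ has linear expected regret. The critical value $a^*(d)$ of the coefficient therefore satisfies

$$c_0d\le a^*(d)\le d\qquad(d\ge5).$$

Shrinking the classical width by a large enough constant factor can thus turn $O(d\sqrt n\log n)$ regret into linear regret.

**Notation:** We write $\|x\|_V^2=x^\top Vx$ and identify an action $x$ with the linear form $x(\theta)=\langle x,\theta\rangle$. The letter $C$ denotes a universal constant that may change from line to line. A superscript $+$ marks the value of a variable after the current round.

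## 2 Literature Review

**Optimism in linear bandits.** Optimistic algorithms were analyzed by Auer (2002), Dani et al. (2008) and Abbasi-Yadkori et al. (2011). With finitely many actions, Auer (2002) and Chu et al. (2011) obtain dimension-free widths by splitting the data, which changes the algorithm. For a fixed finite set, Lattimore and Szepesvári (2017) prove a concentration bound in which $d$ multiplies only an iterated logarithm.

**Least squares under adaptive designs.** Under Gaussian noise, least squares converges for almost every parameter by a Bayesian martingale argument (Sternby, 1977), but the exceptional set can be nonempty (Nassiri-Toussi and Ren, 1994). Lai and Wei (1982) gave a design on which least squares is inconsistent although the information diverges in every direction. Khamaru et al. (2021) and Lattimore (2023) proved lower bounds of order $\sqrt{d\log t}$ on the normalized error in one direction.

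These designs feed a running estimate of nuisance coordinates back through one further coordinate. Hu and Simchi-Levi (2026) develop this device in discrete time for kernel regression. Our instance uses it too. The difference is that we cannot prescribe the design, so the feedback has to come from rule (1).

**Exploration without valid confidence sets.** On smooth, strongly convex sets, Thompson sampling needs no variance inflation (Abeille et al., 2025), and LinUCB has sublinear regret with any constant width (Ben Yahmed et al., 2026). In the other direction, Hamidi and Bayati (2020) show that uninflated Thompson sampling can have linear regret up to a horizon exponential in $d$. They add up the biases of many blocks, as we do. Each of their blocks contributes a bounded bias, which a diverging width eventually covers. A permanent failure in fixed dimension requires blocks whose normalized bias keeps growing.

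## 3 Preliminaries

We state the model and the existing bound, and then define the critical coefficient.

**Instances and regret.** An *instance* consists of a compact subset $\mathcal X$ of the Euclidean unit ball and a parameter with $\|\theta^*\|_2\le1$. The noise variables $\xi_t$ are i.i.d. $\mathcal N(0,1)$. Ties in (1) are broken by any measurable rule. The regret is

$$R_n=\sum_{t\le n}\Big(\max_{x\in\mathcal X}x(\theta^*)-x_t(\theta^*)\Big).$$

**Definition 1.** A deterministic sequence of positive widths has *coefficient* $a>0$ if, for some $a_0\in\mathbb R$,

$$\beta_t=\sqrt{a\log t}+a_0+O\big((\log t)^{-2/5}\big).$$

This includes $\sqrt d+\sqrt{a\log t}$ and every positive sequence with $\beta_t^2=a\log t+O(\log\log t)$. Since $\mathcal N(\hat\theta_t,V_t^{-1})$ is the posterior under a standard normal prior, Bayes-UCB at quantile level $1-1/(t+2)$ is rule (1) with coefficient $2$.

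**The existing bound.** The classical guarantee rests on the following result.

**Theorem 1 (Abbasi-Yadkori et al., 2011).** *With probability at least $1-\delta$, for all $t$,*

$$\|\hat\theta_t-\theta^*\|_{V_t}\le1+\sqrt{2\log(1/\delta)+d\log(1+t/d)}.$$

*Moreover, $\sum_{t\le n}\|x_t\|^2_{V_t^{-1}}\le2d\log(1+n/d)$ always.*

Standard arguments, recorded in Appendix D, give three positive results.

**Proposition 2.** *LinUCB with coefficient $a$ satisfies $\mathbb E R_n=o(n)$ in each of the following cases: (i) $a>d$; (ii) $\mathcal X$ is finite; (iii) $a>2$ and $\theta^*$ lies outside a Lebesgue null set determined by $\mathcal X$ and the algorithm.*

**The critical coefficient.** Let $a^*(d)$ be the supremum of the $a$ for which some width sequence with coefficient $a$ fails to give $\mathbb E R_n=o(n)$ on some instance in $\mathbb R^d$.

## 4 The Critical Width of LinUCB

We first describe the hard instance and state the lower bound. We then combine it with Proposition 2.

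**The hard action set.** Let $d=2J+3$. We use working coordinates

$$\theta=(c_1,s_1,\dots,c_J,s_J,\kappa,u,r).$$

The true parameter has $\kappa=7/10$ and all other coordinates zero. Put

$$\alpha(\Lambda)=\sqrt{2a\Lambda}+a_0,\qquad P_\Lambda(\theta)=\kappa+\frac{u}{\alpha(\Lambda)}-\frac{\Lambda r}{5}.$$

Fix a large constant $L_0$. The set $\mathcal X$ contains three kinds of actions.

* The *block actions* are
$$x_{j,\lambda,\phi}(\theta)=\lambda\Big(c_j+\phi s_j-\frac{\phi^2r}{2}\Big)-\lambda^2P_\Lambda(\theta),\qquad \Lambda=\log(1/\lambda^2), \tag{2}$$
for $j\le J$, $0\le\lambda\le L_0e^{-L_0/2}$ and $|\phi|\le L_0e^{-L_0/4}$. The value $\lambda=0$ gives the zero action. Their mean rewards are $-0.7\lambda^2\le0$.
* The *best action* is $x_\star(\theta)=e^{-L_0}(u+\kappa/20)$. Its mean reward is positive.
* There are $d$ *starter actions* with negative mean rewards.

Appendix B specifies the starter actions and the linear change to the final coordinates, in which $V_1=I_d$ and the norm constraints hold.

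**Theorem 3 (Linear regret on a fixed action set).** *There is a universal constant $c_0>0$ with the following property. Let $d\ge5$, and let the widths have coefficient $a\le c_0d$. Then there is an instance in $\mathbb R^d$ that contains an action with mean reward $\Delta_\star>0$, on which*

$$\mathbb P\big(x_t(\theta^*)\le0\text{ for all }t\ge1\big)=:p_\star>0.$$

*Consequently, $\mathbb E R_n\ge p_\star\Delta_\star n$ for every $n$.*

The proof is in Appendix C. Informally, it works as follows.

When $\hat r>0$, the learner believes that each block is a concave parabola in $\phi$. The optimistic index has two peaks, one on each side of the average of the past values of $\phi$. LinUCB picks the side on which the estimated vertex lies, so this average follows the noise in $\hat s_j$. The resulting correlation between design and noise looks like evidence for $r>0$. Each block supplies such evidence at a constant rate per unit of $\log t$, and the squared $z$-score of $\hat r$ grows like $J\log t$.

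The term $\Lambda r/5$ cancels most of the evidence against $r>0$ that the shrinking distance between the peaks would otherwise provide. The estimate $\hat r$ still decays like $1/\log t$. The term in $u$ converts this decaying error into an error in $\hat u$ that stays bounded away from zero, which hides $x_\star$.

**Corollary 4 (Critical coefficient).** *For all $d\ge5$, we have $c_0d\le a^*(d)\le d$. In every sufficiently large dimension, Bayes-UCB has linear expected regret on some instance.*

## 5 Discussion

On general fixed action sets, LinUCB needs a width of the same order as the self-normalized confidence radius, even to achieve sublinear regret. By Proposition 2, any example must have infinitely many actions and, when $a>2$, a parameter in an exceptional null set. Ours has both features.

The result is asymptotic. We have not optimized $c_0$, and the constants $p_\star$ and $\Delta_\star$ are very small and depend on $d$ and the widths. We do not determine whether $a^*(d)/d$ converges. The proof also uses the fact that $\beta_t$ diverges, and it does not cover Thompson sampling.

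## A Useful Mathematical Tools

The first tool is the step behind the recursive triangular factorization of least squares (Gentleman, 1973). It is verified by expanding both sides.

**Lemma 5.** *Let $W\succ0$ and $W^+=W+hh^\top$. For every vector $f$ and scalar $\rho$,*

$$\|f\|_W^2+(h^\top f+\rho)^2=\big\|f+\rho(W^+)^{-1}h\big\|_{W^+}^2+\frac{\rho^2}{1+h^\top W^{-1}h}.$$

**Lemma 6.** *For every $\delta>0$ there is $K$ such that, for any predictable sequence $(k_i)$, the following holds with probability at least $1-\delta$. For all integers $n\ge2$ and $t\le t'$ with $\sum_{i\le t'}k_i^2\le n$,*

$$\Big|\sum_{i=t}^{t'}k_i\xi_i\Big|\le K\sqrt{\Big(\frac1n+\sum_{i=t}^{t'}k_i^2\Big)\log n}.$$

*Proof.* Realize the $\xi_i$ as Brownian increments. By the Dambis–Dubins–Schwarz theorem, the partial sums are the values of a Brownian motion at the times $\sum k_i^2$. Take a grid of mesh $1/n$ on $[0,n]$. Apply Gaussian tail bounds to the increments between grid points and to the oscillation in each cell. The failure probability for a given $n$ is at most $Cn^{4-K^2/C}$. Sum over $n$. ∎

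**Lemma 7.** *Let $X_{i+1}=(1-k\Delta_i)X_i+F_i$, with $k\in[1/4,3]$ and $0<\Delta_i\le1/4$. Suppose that $|\sum F_i|\le f$ on every interval on which $\sum\Delta_i\le1$. Then*

$$|X_n|\le e^{-\sum_{i<n}\Delta_i/4}|X_0|+Cf.$$

*Proof.* Unroll the recursion. The weights of the $F_i$ are monotone. Working backwards, split the indices into intervals with $\sum\Delta_i\in[1/2,1]$, with possibly one shorter interval. By Abel summation, each contributes at most $2f$ times its largest weight. These weights decay geometrically. ∎

## B Properties of the Hard Instance

Fix $J$ and the widths, and assume that $\varepsilon:=a/J$ is at most a small universal constant $\varepsilon_0$. Then take $L_0$ large. Constants written $C$ are universal. Constants in $O(\cdot)$ and $\asymp$ may depend on $J$ and the widths, but not on $L_0$ or the round. The symbol $o(1)$ denotes a quantity that tends to zero as $L_0\to\infty$, uniformly over rounds. In particular, it may be bounded by $\varepsilon$.

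### B.1 Coordinates for the learner's state

Write $\vartheta=\theta-\theta^*$ and $\hat\vartheta=\hat\theta-\theta^*$. Only the $\kappa$ coordinate differs between $\theta$ and $\vartheta$. We call $(\kappa,u,r)$ the *slow* coordinates, and put $\vartheta_\circ=(\vartheta_\kappa,u)$. A *slow form* is a linear form $f(\vartheta)=f_\circ^\top\vartheta_\circ+f_rr$, where $f_\circ=(f_\kappa,f_u)$. The index $p$ ranges over $\{\kappa,u\}$.

Suppose that $V$ has no entries linking different pairs $(c_j,s_j)$. Block actions preserve this property. Completing squares in the order $c_j,s_j,\vartheta_\circ,r$ gives a unique representation

$$\|\theta-\hat\theta\|_V^2=\sum_j\Big[(A_j(\vartheta)-N_j)^2+(B_j(\vartheta)-N_j')^2\Big]+\|\vartheta_\circ+br-\nu\|_W^2+S(r-\hat r)^2. \tag{3}$$

Here $b,\nu\in\mathbb R^2$, $W\succ0$ and $S>0$. Dropping the block index,

$$A=\sqrt T\,(c+zs-z^2r/2)+\mu,\qquad B=\sqrt U\,(s-zr)+\omega,$$

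where $T,U>0$, $z\in\mathbb R$, and $\mu,\omega$ are slow forms. Note that $\hat\vartheta_\circ=\nu-b\hat r$.

The *clock* is $L=J^{-1}\sum_j\log T_j$. We set

$$\alpha=\alpha(L),\qquad \eta=L^{1/100},\qquad (g_\kappa,g_u)=(\alpha,1),\qquad v=\sqrt{2/3},\qquad \chi=5v/4.$$

We track three more variables for each block and two global variables:

$$y=\frac{\hat rU}{v\sqrt T}-\alpha,\quad M=\mu(\hat\vartheta),\quad w=N'-\omega(\hat\vartheta),\qquad q=\chi\alpha\Big(\frac12-P_L(\hat\theta)\Big),\quad \Xi=\hat r^2S.$$

Finally, let

$$W^0(L)=J\chi^2L\begin{pmatrix}\alpha^2/2&2\alpha/3\\2\alpha/3&1\end{pmatrix}.$$

A state with $L\ge L_0$ in round $t$ is *good* if the following hold for all blocks.

* **(G1)** $\max_jT_j\le4\min_jT_j$ and $|z|\le L_0^{4/5}e^{-L_0/4}$.
* **(G2)** $|N|\le\log^2L$, $|N'|\le\log^3L$, $|y|\le\sqrt\varepsilon\,\eta$, $|M|\le\eta$ and $|w|\le L^{-1/5}$.
* **(G3)** $|\mu_p/g_p+2\chi|\le L^{-0.4}$ and $|\omega_p/g_p|\le L^{-0.3}$.
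* **(G4)** Each entry of $W$ equals that of $W^0(L)$ up to relative error $L^{-1/5}$, and $\|\nu\|_W\le\log^2L$.
* **(G5)** $q\in[1/4,3/4]$, $\Xi/(JL)\in[0.24,0.26]$, $b_u/L\in[0.1,3]$ and $|b_\kappa|\le\eta\sqrt L$.
* **(G6)** $|\log t-2L|\le\eta$.

By the definition of $P_L$,

$$q=\chi\big[\alpha(\hat rL-1)/5-\alpha\hat\vartheta_\kappa-\hat u\big]. \tag{4}$$

Conditions (G1)–(G5) therefore imply

$$\begin{gathered}g_p\nu_p=O(L^{-0.49}),\qquad \hat rL=1+O(\eta/\alpha),\qquad \alpha\hat\vartheta_\kappa=O(\eta),\\ -4\le\hat u\le-0.09,\qquad U\asymp L^{3/2}e^{L/2}.\end{gathered} \tag{5}$$

Condition (G6) gives $\beta_t=\alpha+o(1)$.

### B.2 The nominal state and the final coordinates

Define the *nominal state* $(V^0,\hat\theta^0)$ through (3) by

$$T=e^{L_0},\quad z=N=N'=0,\quad\omega=0,\quad\mu_p=-2\chi g_p,\quad W=W^0(L_0),\quad\nu=0,\quad b=(0,L_0).$$

Determine $\hat r,S,U,\mu_r$, in this order, from $q=1/2$, $\Xi=JL_0/4$, $y=0$ and $M=0$. Then $S\asymp L_0^3$, $\mu_r=O(L_0)$ and $\|\theta^*\|_{V^0}\asymp L_0$.

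After rescaling $c_j,s_j$ by the nominal $\sqrt T,\sqrt U$, the entries of $V^0$ and of its inverse are at most $L_0^C$. In these units, every coefficient of a block action or of $x_\star$ is at most $L_0^Ce^{-L_0}$. These actions therefore satisfy

$$\|x\|_{(V^0)^{-1}}\le L_0^Ce^{-L_0}. \tag{6}$$

Let $n_0=\lceil\|\theta^*\|_{V^0}^2\rceil\asymp L_0^2$. Choose the *final coordinates* so that the quadratic form $V^0$ has matrix $n_0I_d$ and $\theta^*$ is a negative multiple of the all-ones vector. Then $1/2\le\|\theta^*\|_2\le1$. The starter actions are the $d$ standard basis vectors in these coordinates. By (6), all other actions have Euclidean norm at most $L_0^Ce^{-L_0}$. The set $\mathcal X$ is compact, so we have defined an instance.

### B.3 The confidence ellipsoid in a good state

For a parameter $\theta$, let $Z^2$ be the sum of the last two terms of (3), and put $\zeta=Z/\sqrt{JL}$.

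**Lemma 8.** *Assume (G1)–(G5). For every $\theta$ and every slow form $f$ with $|f_p|\le10g_p$,*

$$|r/\hat r-1|\le C\zeta,\qquad |f(\vartheta)-f(\hat\vartheta)|\le C\zeta\,\big(1+|f(\hat\vartheta)|\big). \tag{7}$$

*If $\|\theta-\hat\theta\|_V\le2\alpha$, then $\zeta\le C\sqrt\varepsilon$, and $x_\star$ and all starter actions are negative at $\theta$.*

*Proof.* The first bound holds because $\Xi(r/\hat r-1)^2\le Z^2$. Put

$$\vartheta'=\vartheta_\circ-(r/\hat r)\hat\vartheta_\circ=(\vartheta_\circ+br-\nu)-(r/\hat r-1)\nu.$$

Then $\|\vartheta'\|_W\le2Z$, so (G4) gives $g_p|\vartheta'_p|\le C\zeta$. The identity $f(\vartheta)-f(\hat\vartheta)=(r/\hat r-1)f(\hat\vartheta)+f_\circ^\top\vartheta'$ proves (7).

Now let $\|\theta-\hat\theta\|_V\le2\alpha$. Then $\zeta\le2\alpha/\sqrt{JL}\le C\sqrt\varepsilon$. By (5) and (7),

$$u+\kappa/20\le-0.09+0.035+C\sqrt\varepsilon<0.$$

For the starter actions, (5) and (7) give $r=O(1/L)$, $u=O(1)$, $\vartheta_\kappa=O(L^{-0.49})$ and $\mu(\vartheta),\omega(\vartheta)=O(\eta)$. Since $A(\vartheta),B(\vartheta)=O(\alpha)$ and $L\ge L_0$, condition (G1) yields

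$$s=O(L_0^{-1/5}e^{-L_0/4}),\qquad c=O(L_0^{3/5}e^{-L_0/2}).$$

Substituting into the nominal quadratic form gives $\|\vartheta\|_{V^0}=O(L_0^{3/5})=o(\sqrt{n_0})$. Thus $\|\theta-\theta^*\|_2=o(1)$ in the final coordinates, and all final coordinates of $\theta$ are negative. ∎

## C Proof of the Lower Bound

We show that, with positive probability, the learner reaches a good state and never leaves the set of good states.

### C.1 The action chosen in a good state

For a block action, define the scalars $\Delta=\lambda^2/T$ and $\sigma=(\phi-z)\sqrt{T/U}$, and the slow forms

$$m=-\sqrt T\lambda P_\Lambda-\frac{\sigma^2U}{2\sqrt T}\,r,\qquad h=m-\mu-\sigma\omega.$$

Expanding (2) around $\phi=z$ gives

$$x=\sqrt\Delta\,(A+\sigma B+h). \tag{8}$$

Let $\varrho=m(\hat\vartheta)-M$ and $H=1+|N|+|N'|+|M|+|y|$. In a good state, $H\le3\eta$.

**Lemma 9.** *In a good state, LinUCB plays a block action in a block with $T\le2\min_jT_j$. This action satisfies*

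$$\sqrt T\lambda=\chi\alpha+O(\eta),\qquad \big|\alpha(\sigma^2-\tfrac12)+3y\big|\le C\varepsilon H, \tag{9}$$

$$\varrho=\tfrac15N-\tfrac65M+\tfrac75q+E,\qquad |E|\le C(|y|+\varepsilon H). \tag{10}$$

*Moreover, $\sigma w>0$ whenever $|w|\ge L^{-0.4}$.*

*Proof.* The zero action has index $0$, so Lemma 8 excludes $x_\star$ and the starter actions. Rule (1) maximizes $x(\theta)$ jointly over $x$ and $\|\theta-\hat\theta\|_V\le\beta_t$. We drop the constraint on $\phi$ and will check that every maximizer satisfies it.

Fix the slow part of $\theta$, and let $\beta'=(\beta_t^2-Z^2)^{1/2}$. Maximizing over the other coordinates gives the value

$$\lambda\Phi/\sqrt T-\lambda^2P_\Lambda(\theta),\qquad \Phi=N-\mu(\vartheta)+w'\sigma-Q\sigma^2/2+\beta'\sqrt{1+\sigma^2},$$

where $w'=N'-\omega(\vartheta)$ and $Q=v(\alpha+y)r/\hat r$. By (7),

$$\mu(\vartheta)=M+O(\zeta\eta),\qquad w'=w+O(\zeta\eta),\qquad |Q-v(\alpha+y)|\le C\alpha\zeta. \tag{11}$$

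If $|\Lambda-L|\le\eta$, then also

$$\big|P_\Lambda(\theta)-\tfrac12+q/(\chi\alpha)\big|\le C\zeta+O(\eta/L). \tag{12}$$

*Step 1: localization.* The function $\sqrt{1+\sigma^2}-v\sigma^2/2$ is strictly concave in $\sigma^2$, with maximum $\chi$ at $\sigma^2=1/2$. Since $\zeta\le C\sqrt\varepsilon$,

$$\max_\sigma\Phi\le\chi\alpha(1+C\sqrt\varepsilon)-(\beta_t-\beta').$$

At $Z=0$, we have $\max_\sigma\Phi=\chi\alpha(1+o(1))$, and the block attains the value $(1+o(1))\chi^2\alpha^2/(2T)$.

Actions with $\Lambda>L+\eta$ have value at most $o(\alpha^2/T)$. For $\Lambda<L-\eta$, we have $P_\Lambda(\theta)\ge1/3$ and $\sqrt T\lambda\ge e^{\eta/2}/2$, so the value is negative. Hence (12) applies at the maximizer of each block.

Comparing the upper bound with the value at $Z=0$ shows that the maximal value of each block is $\chi^2\alpha^2/(2T)$ up to relative error $C\sqrt\varepsilon$. Thus the chosen block has $T\le2\min_jT_j$. The same comparison shows that, at a maximizer, $\beta'$ and $\Phi$ equal $\alpha$ and $\chi\alpha$ up to relative error $C\sqrt\varepsilon$. It follows that $\sqrt T\lambda$ and $\sigma^2$ equal $\chi\alpha$ and $1/2$ up to the same relative error.

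In particular, $\lambda$ is interior and $|\phi-z|=O(L^{3/4}e^{-L/4})$. By (G1), $\phi$ is feasible.

*Step 2: the slow part of $\theta$ is close to its estimate.* Step 1 and (G3) give $|h_p|\le10g_p$. By (7), the norm of $h$ dual to $Z$ is at most $C(1+|h(\hat\vartheta)|)/\sqrt{JL}$. When (8) is maximized over the ellipsoid, the equality case of Cauchy–Schwarz shows that $Z$ is at most $\beta_t$ times this norm. Therefore

$$\alpha\zeta\le C\varepsilon\big(1+|h(\hat\vartheta)|\big). \tag{13}$$

Since $|h(\hat\vartheta)|\le C\alpha$, we get $\zeta\le C\varepsilon$. Hence $\beta_t-\beta'\le Z^2/\beta_t\le C\alpha\zeta$.

*Step 3: expansion.* Stationarity in $\sigma$ reads $\sqrt{1+\sigma^2}=\beta'/(Q-w'/\sigma)$. By (11),

$$\big|\alpha(\sigma^2-\tfrac12)+3y\big|\le C\alpha\zeta+o(1).$$

Write $\approx$ for equality up to $C(|y|+\alpha\zeta)+o(1)$. Substitution gives $\Phi\approx\chi\alpha+N-M$. Stationarity in $\lambda$ reads $\Phi=2\sqrt T\lambda\,(P_\Lambda-\partial_\Lambda P_\Lambda)(\theta)$, and $\partial_\Lambda P_\Lambda(\theta)=O(1/L)$. By (12),

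$$\sqrt T\lambda\approx\chi\alpha+N-M+2q.$$

Now $-P_\Lambda(\hat\vartheta)=1/5+q/(\chi\alpha)+O(\eta/L)$, so

$$m(\hat\vartheta)\approx\frac{\chi\alpha+N-M+2q}{5}+q-\frac{v\alpha}{4}=\frac{N-M+7q}{5}.$$

The terms of order $\alpha$ cancel because $\chi/5=v/4$.

Since $h(\hat\vartheta)=\varrho-\sigma N'+\sigma w$, we obtain $|h(\hat\vartheta)|\le CH+C\alpha\zeta$. For small $\varepsilon_0$, (13) then gives $\alpha\zeta\le C\varepsilon H$. This proves (9) and (10).

Finally, comparing $\sigma$ with $-\sigma$ gives $\sigma w'\ge0$, and $w'-w=O(\eta^2/\alpha)=o(L^{-0.4})$. ∎

### C.2 The recursions and the noise event

For the played action, put

$$\pi=x(\hat\vartheta)/\sqrt\Delta,\qquad D=\hat r\,(h_r-b^\top h_\circ)=h(\hat\vartheta)-h_\circ^\top\nu.$$

In a good state, Lemma 9 gives $\Delta\asymp Le^{-2L}$ and

$$\begin{aligned}m_p/g_p&=-\chi+O(\eta/\alpha),& h_p/g_p&=\chi+O(L^{-0.3}),\\ \pi&=N+\varrho+O(L^{-1/5}),& D&=\varrho-\sigma N'+O(L^{-1/5}).\end{aligned} \tag{14}$$

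In particular, $\pi,D=O(\eta)$. By (5), we also have $\hat rf_r=O(\eta)$ for $f\in\{m,\mu,\omega\}$.

An observation adds $(x(\vartheta)-\xi)^2$ to (3), up to a constant. Apply Lemma 5 to (8) four times, in the order $A,B,\vartheta_\circ,r$. Suppose that $|\xi|\le3L$, and write $\doteq$ for equality up to $O(\Delta^{3/2}L^C)$, which is at most $\Delta e^{-L/2}$. For the played block we obtain $T^+=(1+\Delta)T$, $z^+=z+\Delta(\phi-z)/(1+\Delta)$, $U^+/U\doteq1+\sigma^2\Delta$, and

$$\begin{aligned}N^+&\doteq(1-\Delta/2)N+\sqrt\Delta\,\xi,\\ N'^+&\doteq(1-\sigma^2\Delta/2)N'+\sigma\sqrt\Delta\,\xi-\Delta\sigma N,\\ \mu^+&\doteq(1-\Delta/2)\mu+\Delta m,\\ \omega^+&\doteq(1-\sigma^2\Delta/2)\omega+\Delta\sigma\big(m-\mu+Ur/\sqrt T\big).\end{aligned} \tag{15}$$

These variables do not change in the other blocks. The slow variables satisfy

$$\begin{aligned}W^+&\doteq W+\Delta h_\circ h_\circ^\top,& b^+&\doteq b+\Delta W^{-1}h_\circ D/\hat r,\\ \hat r^+&\doteq\hat r+\frac{\hat rD}{\Xi}\big(\sqrt\Delta\,\xi-\Delta\pi\big),&(\hat rS)^+&\doteq\hat rS+\frac D{\hat r}\big(\sqrt\Delta\,\xi+\Delta(D-\pi)\big).\end{aligned} \tag{16}$$

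The clock advances by $J^{-1}\log(1+\Delta)$. The errors hidden in $\doteq$ sum to an exponentially small amount per unit of clock, and we omit them from now on.

**The starting point.** Let $t_1=\lceil\exp(2L_0-\log^2L_0)\rceil$ and $\gamma=\exp(-(\log^2L_0)/5)$. Call a state *near-nominal* if

$$V^0\preceq V\preceq(1+\gamma)V^0,\qquad\|\hat\theta-\hat\theta^0\|_{V^0}\le\gamma.$$

In the rescaled units of Section B.2, the factorization (3) is locally Lipschitz with constant $L_0^C$, whereas $\gamma$ is smaller than every power of $L_0$. In a near-nominal state, therefore, $\log T$, $z\sqrt{T/U}$ and all variables in (G2)–(G5) are within $1/L_0$ of their nominal values. Such a state in round $t_1$ is good.

Until Section C.6, assume that the state in round $t_1$ is near-nominal. Let $\tau$ be the first later round whose state is not good.

**Epochs and windows.** Split the rounds from $t_1$ on into *epochs*. An epoch that starts at clock $L$ ends as soon as the clock has advanced by $L^{1/10}$. A *window* is any interval of rounds in $[t_1,\tau)$ over which the clock advances by at most $2L^{1/10}$.

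Within a window, a bar means that $\hat\vartheta$ and $\alpha$ are frozen at their values at its start. Thus $\bar M$ is the current form $\mu$ evaluated at the frozen $\hat\vartheta$. The variables $\bar y,\bar w,\bar q$ are defined in the same way.

**The noise event.** Consider the following predictable coefficients $k$, set to zero outside $[t_1,\tau)$:

* for each block, $1$, $\sigma$, $N$, $\sigma N'$ and $\bar M$ in the rounds of that block, and zero in other rounds, where $\bar M$ refers to the current epoch;
* $m_\kappa$, $m_u$, $\hat rD/\Xi$ and $D/\hat r$.

All are bounded by $L^2$. Let $\mathcal E$ be the event on which the following three statements hold. First, for each of these coefficients and each interval of rounds ending at clock $L$,

$$\Big|\sum k\sqrt\Delta\,\xi\Big|\le\log L\,\Big(L^{-10}+\sum k^2\Delta\Big)^{1/2}. \tag{17}$$

Second, $|\xi_t|\le\log t$ for all $t\ge t_1$. Third, all partial sums over $[t_1,\tau)$ of $\Delta(\xi^2-1)$ and of $\sigma^2\Delta(\xi^2-1)$ are at most $1$ in absolute value.

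Given the past at $t_1$, the event $\mathcal E$ has probability at least $1/2$ when $L_0$ is large. For the first statement, use Lemma 6 with $n=\lceil L^{10}\rceil$. For the second, use a union bound. For the third, use Doob's inequality and $\sum\Delta^2=o(1)$.

We now work on $\mathcal E$ and suppose that $\tau<\infty$. Lemmas 10, 11 and 13 show that the state at $\tau$ is good, which is a contradiction. One round changes the variables in (G2)–(G5) by at most $e^{-L/2}$, so their bounds already hold at $\tau$ up to this slack.

### C.3 Cumulative quantities

**Lemma 10.** *Conditions (G1), (G4) and (G6) hold at $\tau$.*

*Proof.* Only blocks with $T\le2\min_jT_j$ are played, which gives the first part of (G1). The total movement of $z$ is

$$O\Big(\int_{L_0}^\infty \ell^{3/4}e^{-\ell/4}\,d\ell\Big)=O(L_0^{3/4}e^{-L_0/4}),$$

which gives the second part.

Since $\Delta\asymp Le^{-2L}$, we have $\tau-t_1\asymp\int_{L_0}^Le^{2\ell}\ell^{-1}d\ell$. With the choice of $t_1$, this gives $|\log\tau-2L|=O(\log^2L)$, and hence (G6).

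By (14) and (16), $W$ grows at rate $J\chi^2gg^\top$ per unit of clock, up to entrywise relative error $O(L^{-0.3})$. Integration gives $W^0(L)$ up to a relative error of the same order.

Finally, $V\hat\vartheta$ changes by $x\xi$ in each round, and $x_p=\sqrt\Delta\,m_p$. By (3), its $p$ component is

$$(W\nu)_p+\sum_j\big(N_j\mu_{j,p}+N_j'\omega_{j,p}\big).$$

Thus (17) gives $(W\nu)_p=O(g_p\sqrt L\log L)$, and $\|\nu\|_W=O(\log L)$. ∎

### C.4 The block variables

By (16) and (17), $\hat r$ changes by a factor $1+O(L^{-0.88})$ over a window, and $\Xi$ changes by a factor $1+o(1)$. Also $g_pb_p$ changes by $O(\eta L^{1/10})$. With (5), it follows that $g_p\hat\vartheta_p$ changes by $O(L^{-0.49})$. Freezing therefore has little effect:

$$m(\hat\vartheta),\ M,\ w\text{ change by }O(L^{-0.49}),\qquad y,\ q\text{ change by }O(L^{-0.38}). \tag{18}$$

The frozen variables of a block change only when that block is played. By (9), (10) and (15),

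$$\bar y^+=(1-3\Delta)\bar y+\Delta E',\qquad |E'|\le C\varepsilon H, \tag{19}$$

$$\begin{aligned}\bar M^+&=\bar M+\Delta\big(\varrho+\bar M/2+O(L^{-0.49})\big)\\&=(1-0.7\Delta)\bar M+\Delta\big(N/5+1.4\bar q+E+o(1)\big),\end{aligned} \tag{20}$$

$$\bar w^+=\bar w+\sigma\sqrt\Delta\,\xi-\Delta\big(v\bar\alpha\sigma+O(\eta)\big). \tag{21}$$

The variable $N'-\bar w$ is $O(\eta)$, and its increments are $\Delta(v\bar\alpha\sigma+O(\eta))$. Hence, over consecutive rounds of one block within a window,

$$\sum\Delta\le1\quad\Longrightarrow\quad\Big|\sum\sigma\Delta\Big|=O(\eta/\alpha). \tag{22}$$

In other words, the sign of $\sigma$ alternates rapidly.

**Lemma 11.** *Conditions (G2) and (G3) hold at $\tau$.*

*Proof.* Take the window that ends at $\tau$ and has clock length $(1+o(1))L^{1/10}$, truncated at $t_1$ if necessary. If it is not truncated, then (G1) gives $\sum\Delta\ge L^{1/10}/2$ for each block. If it is truncated, its initial values are near-nominal. In either case, the initial term in each application of Lemma 7 below is $O(1/L)$.

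Apply that lemma to the rounds of one block, with $\sigma^2=1/2+O(\eta/\alpha)$.

* By (15) and (17), $N=O(\log L)$ and $N'=O(\log^2L)$.
* By (19), $|\bar y|\le C\varepsilon\eta$.
* By (10) and (20), $|\bar M|\le C\sqrt\varepsilon\,\eta$.
* By (14) and (15), $\mu_p/g_p+2\chi=O(\eta/\alpha)$.
* The input in the recursion for $\omega_p/g_p$ is $\Delta(\chi\sigma+O(L^{-0.4}))$. By (22), $\omega_p/g_p=O(L^{-0.4})$.

In the last two items we freeze $g_p$, at a relative cost of $O(L^{-0.9})$. With (18), these estimates give all the required bounds except the one on $w$.

Whenever $\bar w>L^{-1/4}$, Lemma 9 gives $\sigma\ge1/2$. Over a run of such rounds with $\sum\Delta=\ell$, (17) and (21) show that $\bar w$ increases by at most

$$\log L\,\sqrt{\ell+L^{-10}}-\alpha\ell/4\le O(\log^2L/\alpha).$$

The left side is below $-1$ when $\ell\ge1$, so such a run cannot fill an untruncated window. It also cannot begin at $t_1$, where $|w|\le1/L_0$. A run that ends at $\tau$ therefore begins just after a crossing of $L^{-1/4}$. Thus $\bar w\le2L^{-1/4}$ at $\tau$. The lower bound is symmetric, and (18) gives $|w|\le L^{-1/5}$. ∎

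### C.5 Epoch averages and the slow variables

For an epoch completed by time $\tau$, write $\langle X\rangle=\sum\Delta X/\sum\Delta$, where $X$ is evaluated in each round for the played block. Here $\sum\Delta=(1+o(1))JL^{1/10}$.

**Lemma 12.** *In every such epoch,*

$$|\langle D\rangle+\bar q|\le\tfrac15+C\varepsilon,\qquad\big|\langle D(D-\pi)\rangle-\tfrac12\big|\le C\varepsilon,$$

$$(\bar q-\tfrac15)^2-C\varepsilon\le\langle D\pi\rangle\le(\bar q+\tfrac15)^2+C\varepsilon.$$

*Proof.* We first show that

$$\langle\sigma N'X\rangle=o(1)\qquad\text{for }X\in\{1,N,M\}. \tag{23}$$

By (18), we may replace $M$ by $\bar M$. Split the rounds of each block into pieces with $\sum\Delta\asymp L^{-1/5}$, with possibly one shorter piece. On a piece, $N'X$ is $O(\eta^2)$. By (15), (17) and (20), it varies by $O(\eta L^{-1/10}\log L)=o(1)$. By (22), each piece contributes $O(\eta^3/\alpha)+o(L^{-1/5})=o(L^{-1/5})$ to the sum. This proves (23).

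Next we telescope products of block variables over the epoch. Boundary terms are $O(\eta^2)$, and martingale terms are $O(\eta L^{1/20}\log L)$ on $\mathcal E$. Both are $o(L^{1/10})$. Telescoping $N^2$, $N'^2$ and $N\bar M$ gives

$$\begin{gathered}\langle N^2\rangle=1+o(1),\qquad\langle N\varrho\rangle=o(1),\\ \langle\sigma^2N'^2\rangle=\langle\sigma^2\rangle-2\langle\sigma N'N\rangle+o(1)=\tfrac12+o(1).\end{gathered} \tag{24}$$

Telescoping $\bar y^2$ gives $3\langle\bar y^2\rangle=\langle\bar yE'\rangle+o(1)$. By Cauchy–Schwarz and (10),

$$\langle y^2\rangle+\langle E^2\rangle\le C\varepsilon^2\langle H^2\rangle.$$

Put $X=\bar M-2\bar q$. By (20), $X^+=(1-0.7\Delta)X+\Delta F$ with $F=N/5+E+o(1)$. Telescoping $X^2$ gives

$$\langle FX\rangle=0.7\langle X^2\rangle+o(1).$$

Hence $\langle M^2\rangle\le C+C\varepsilon^2\langle H^2\rangle$. For small $\varepsilon_0$, these bounds imply $\langle H^2\rangle\le C$ and $\langle E^2\rangle\le C\varepsilon^2$. With (10) and (23), we also get $|\langle\sigma N'\varrho\rangle|\le C\varepsilon$.

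By (10), $\varrho+\bar q=F-1.2X+o(1)$, and

$$\langle(F-1.2X)^2\rangle=\langle F^2\rangle-0.24\langle X^2\rangle+o(1).$$

Therefore $\langle(\varrho+\bar q)^2\rangle^{1/2}\le1/5+C\varepsilon$.

Finally, by (14), the averages of $D$, $D(D-\pi)$ and $D\pi$ agree up to $o(1)$ with those of

$$\varrho-\sigma N',\qquad(\sigma N'-\varrho)(N+\sigma N'),\qquad(\varrho-\sigma N')(N+\varrho).$$

By (23), (24) and the bound on $\langle\sigma N'\varrho\rangle$, these are within $C\varepsilon$ of $\langle\varrho\rangle$, $1/2$ and $\langle\varrho^2\rangle$, respectively. The triangle inequality completes the proof. ∎

**Lemma 13.** *Condition (G5) holds at $\tau$.*

*Proof.* Within an epoch, $q$, $\Xi/(JL)$, $b_u/L$ and $b_\kappa/\sqrt L$ change by $o(1)$. It is therefore enough to prove the bounds, with a fixed margin, at the ends of complete epochs. Let $\ell=L^{1/10}$.

*The variable $\Xi$.* By (16), (17) and Lemma 12, an epoch increases $\hat rS$ by $JL\ell/2$, up to relative error $C\varepsilon$. Its initial value is $(1+o(1))JL_0^2/4$. Hence $\hat rS$ equals $JL^2/4$ up to relative error $C\varepsilon$. Since $\hat rL=1+o(1)$, we get $|\Xi/(JL)-1/4|\le C\varepsilon$.

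*The vector $b$.* By (G4) and (14), componentwise,

$$W^{-1}h_\circ=\frac{1+o(1)}{J\chi L}\,\Big(\frac6\alpha,\,-3\Big).$$

An epoch therefore changes $b_\kappa$ by $O(\ell/\alpha)$, so $b_\kappa=O(\sqrt L)$. It changes $b_u$ by $-(3/\chi)\,\ell\,(\langle D\rangle+o(1))$. Here we used $\langle|D|\rangle\le C$, which follows from $\langle H^2\rangle\le C$.

By Lemma 12, $-\langle D\rangle\in[0.05-C\varepsilon,\,0.95+C\varepsilon]$. Since $2.93<3/\chi<2.95$, the increase of $b_u$ lies in $[0.12\ell,2.9\ell]$. Initially $b_u/L=1+o(1)$, so $b_u/L\in[0.11,2.95]$ at the end of every epoch.

*The variable $q$.* By (16) and (17), an epoch changes $\hat rL$ by

$$\frac\ell L\Big(1-\frac{\langle D\pi\rangle}{\Xi/(JL)}+o(1)\Big).$$

By (4), $q$ changes by $\chi\alpha/5$ times this amount, plus $O(L^{-0.49})$. The last term is negligible, because $\alpha\ell/L\asymp L^{-0.4}$.

If $\bar q\le0.27$, then $\langle D\pi\rangle\le0.47^2+C\varepsilon<0.23$, and $q$ increases. If $\bar q\ge0.73$, then $\langle D\pi\rangle\ge0.53^2-C\varepsilon>0.27$, and $q$ decreases. Since $q$ starts near $1/2$ and moves by $o(1)$ per epoch, it stays in $[0.26,0.74]$. ∎

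### C.6 Proof of the lower-bound theorem

*Proof of Theorem 3.* Take $J=\lfloor(d-3)/2\rfloor\ge d/6$ and $c_0=\varepsilon_0/6$. If $d$ is even, one coordinate is left unused, so we may assume $d=2J+3$. It remains to reach a near-nominal state in round $t_1$ with positive probability.

*The first $d(n_0-1)$ rounds.* Work in the final coordinates. During these rounds the widths are bounded below by a positive constant and above by $O(\sqrt{\log L_0})$. The starter actions are orthonormal, and all other actions have norm at most $L_0^Ce^{-L_0}$.

Require the first $d(n_0-2)$ rewards to lie in a sufficiently small interval around zero. Then LinUCB always chooses a least-played starter action, and it plays each of them $n_0-2$ times.

In each of the next $d$ rounds, require the reward to place the played coordinate of $\hat\theta$ within $\gamma/(2\sqrt{dn_0})$ of the corresponding coordinate of $\hat\theta^0$. By the proof of Lemma 8, that coordinate is at most $-1/(4\sqrt d)$. The index of the played action then falls below those of the remaining starter actions, so each is played exactly once more.

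These are finitely many interval conditions on Gaussian rewards, so together they have positive probability. They give $V=n_0I_d=V^0$ and $\|\hat\theta-\hat\theta^0\|_{V^0}\le\gamma/2$.

*The remaining rounds before $t_1$.* While the state is near-nominal, (G1)–(G5) hold and $\beta_t\le2\alpha$. By Lemma 8, only block actions are played. By (6),

$$\sum\|x_t\|^2_{(V^0)^{-1}}\le t_1L_0^Ce^{-2L_0}\le\gamma^4.$$

By Doob's inequality, with conditional probability at least $3/4$, all partial sums of $x_t\xi_t$ over these rounds have $(V^0)^{-1}$-norm at most $2\gamma^2$. If $\hat\vartheta$ is the error at the start of these rounds, its subsequent change is

$$V^{-1}\Big(\sum x_t\xi_t-(V-V^0)\hat\vartheta\Big).$$

This has $V^0$-norm at most $2\gamma^2+L_0^C\gamma^4<\gamma/2$. Hence the state stays near-nominal through round $t_1$.

*All later rounds.* With conditional probability at least $1/2$, the event $\mathcal E$ occurs. Lemmas 10, 11 and 13 then give $\tau=\infty$, so only block actions are played from $t_1$ on.

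On the intersection of these events, every played action has nonpositive mean reward. The action $x_\star$ has mean reward $\Delta_\star=0.035\,e^{-L_0}>0$. Regret is nonnegative on the complement, so $\mathbb E R_n\ge p_\star\Delta_\star n$ for every $n$. ∎

## D Proof of the Characterization

*Proof of Proposition 2.* Suppose that, almost surely, $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_t$ for all large $t$. In those rounds, optimism bounds the regret by $2\beta_t\|x_t\|_{V_t^{-1}}$. The second part of Theorem 1 and Cauchy–Schwarz give $R_n/n\to0$ almost surely. Since $R_n/n\le2$, also $\mathbb E R_n=o(n)$. We verify the supposition in each case.

In case (i), apply the first part of Theorem 1 and let $\delta\to0$.

In case (ii), let $n_x$ be the number of plays of $x$ before round $t$, and let $G_x$ be the sum of the corresponding noise variables. Then

$$\Big\|\sum_{i<t}x_i\xi_i\Big\|^2_{V_t^{-1}}=\max_\vartheta\Big\{\sum_x\big(2G_x\,x(\vartheta)-n_x\,x(\vartheta)^2\big)-\|\vartheta\|_2^2\Big\}\le\sum_{x:\,n_x>0}\frac{G_x^2}{n_x}.$$

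By the law of the iterated logarithm, this is almost surely $O(\log\log t)$. Regularization adds at most $1$ to $\|\hat\theta_t-\theta^*\|_{V_t}$.

In case (iii), draw $\theta^*\sim\mathcal N(0,I_d)$, as in Sternby (1977). Then $\|\hat\theta_t-\theta^*\|_{V_t}^2$ is chi-squared with $d$ degrees of freedom. It exceeds $\beta_t^2$ with probability $t^{-a/2+o(1)}$, which is summable. The Borel–Cantelli lemma and Fubini's theorem give the claim for almost every $\theta^*$. ∎

*Proof of Corollary 4.* Theorem 3 gives $a^*(d)\ge c_0d$, and Proposition 2(i) gives $a^*(d)\le d$. Bayes-UCB has coefficient $2$, so Theorem 3 applies to it whenever $d\ge\max\{5,2/c_0\}$. ∎
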